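\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\C{\mathbb C}
\def\T{\mathbb T}
\def\P{\mathbb P}
\def\J{\mathbb J}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Franks' lemma and the growth of closed geodesics]{Franks' lemma along long geodesics and the growth of closed geodesics for almost every metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that almost every $C^\nu$ metric on a closed manifold, $4\le\nu<\infty$, has at most exponentially many closed geodesics. For almost every real-analytic metric the growth rate is at most the topological entropy, with equality on surfaces. ``Almost every'' is meant in the sense of prevalence, inside each conformal class.
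\end{abstract}

\maketitle

\section{Introduction}

In 1965, Artin and Mazur \cite{AM} showed that a dense set of smooth maps has at most exponentially many isolated periodic points, and asked whether the same holds for flows. Such a bound is not Baire generic (see \cite{K}), and Arnold asked whether it holds with probability one. In this direction, Kaloshin and Hunt \cite{KH} obtained the bound $\exp(CT^{1+\varepsilon})$ for the points of period $T$ of prevalent maps. The question of Artin and Mazur was recently answered for general vector fields in \cite{V}. Here we consider geodesic flows, where the only available perturbations are changes of the metric, which are never local in phase space.

Let $M$ be a closed connected manifold of dimension $n\ge2$. For a Riemannian metric $g$, denote by $\varphi^t$ its geodesic flow, by $h_{\rm top}(g)$ the topological entropy, and by $N_g(T)$ the number of closed orbits of least period at most $T$. Let $P_\gamma$ be the linearized Poincar\'e map of a closed geodesic $\gamma$. The metric is \emph{bumpy} if $\det(I-P_\gamma)\neq0$ for every $\gamma$, prime or not. This is a generic property \cite{An}, and it makes $N_g(T)$ finite. Using Franks' lemma for geodesic flows \cite{CP,C}, Contreras proved that $N_g$ grows at least exponentially on a $C^2$ open and dense set of smooth metrics.

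The best upper bound we know of is due to Canzani and Galkowski \cite{CG1}. They proved that $\log N_g(T)=O(T^{\Omega})$ for typical (``predominant'') $C^\nu$ metrics, $3\le\nu<\infty$, and any $\Omega>\Omega_\nu$. Their exponent $\Omega_\nu$ is larger than $1$ and tends to infinity with $\nu$ and with $n$. They conjectured that it can be replaced by $1+\varepsilon$, also for $C^\infty$ metrics \cite[Remark 1.3]{CG1}. To our knowledge, no exponential bound was known even on a dense set of metrics.

Our notion of typicality is prevalence \cite{HSY}. Fix a regularity class: $C^\nu$, $C^\infty$ or real-analytic. A property holds for \emph{almost every metric} of this class if there is a probability measure $\P$ on functions of the class such that, for \emph{every} metric $g$ of the class, $e^{2f}g$ has the property for $\P$-almost every $f$. We require the support of $\P$ to be compact and to contain $0$, in the $C^\nu$ topology for the first class and in the $C^\infty$ topology for the other two. Such a property is therefore dense in every conformal class. Our measures are explicit random Fourier series.

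\begin{theorem}\label{T1}
Let $\nu\ge4$ be an integer. For almost every $C^\nu$ metric $g$ on $M$ there is $C>0$ such that, for all $T\ge1$:
\begin{enumerate}
\item[(i)] every closed geodesic $\gamma$ of length at most $T$, prime or not, satisfies $|\det(I-P_\gamma)|\ge e^{-CT}$;
\item[(ii)] $N_g(T)\le e^{CT}$;
\item[(iii)] for every $r>0$, the unit vectors $x$ such that $\dist(\varphi^t x,x)\le r$ for some $t\in[1,T]$ form a set of Liouville measure at most $e^{CT}r^{2n-2}$.
\end{enumerate}
If $\psi:[1,\infty)\to[1,\infty)$ is any given nondecreasing unbounded function, the same holds for almost every $C^\infty$ metric with $CT\psi(T)$ in place of $CT$.
\end{theorem}

Thus for $4\le\nu<\infty$ the exponent is $\Omega=1$, which is optimal by Contreras' theorem. For analytic metrics we can also bound the rate of growth by the entropy.

\begin{theorem}\label{T2}
Let $M$ be real-analytic. Almost every real-analytic metric $g$ on $M$ is bumpy and satisfies
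$$
\limsup_{T\to\infty}\frac1T\log N_g(T)\le h_{\rm top}(g).
$$
If $n=2$, almost every real-analytic metric satisfies
$$
\lim_{T\to\infty}\frac1T\log N_g(T)= h_{\rm top}(g).
$$
For these metrics on surfaces, let $\mu_T$ be the average of the invariant probability measures carried by the closed orbits of period at most $T$. If $h_{\rm top}(g)>0$, every weak limit of $\mu_T$ as $T\to\infty$ is a measure of maximal entropy.
\end{theorem}

Analytic metrics are $C^\infty$ dense. So Bowen's formula for the entropy, classical in negative curvature, holds on a $C^\infty$ dense set of metrics on every closed surface, with all closed geodesics counted, including the elliptic ones. For smooth surface diffeomorphisms, Burguet \cite{Bu} proved the corresponding statements for the saddles whose exponents are bounded away from zero.

Theorem \ref{T1} also improves the remainder $O(\lambda^{n-1}(\log\lambda)^{-1/\Omega})$ in Weyl's law, obtained in \cite{CG1} for typical metrics of large finite smoothness.

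\begin{corollary}\label{Weyl}
For almost every $C^\infty$ metric $g$, the number of eigenvalues of the Laplacian in $[0,\lambda^2]$ is
$$
(2\pi)^{-n}\vol(B^n)\vol_g(M)\,\lambda^n+O\Bigl(\lambda^{n-1}\,\frac{\log\log\lambda}{\log\lambda}\Bigr),
$$
where $B^n$ is the Euclidean unit ball.
\end{corollary}

Our starting point is the control-theoretic approach to Franks' lemma of Rifford and Ruggiero \cite{RR} and Lazrag \cite{L}. In \cite{L} the geodesic has length one, the perturbation avoids finitely many transverse geodesics at an unspecified cost, and for $n\ge3$ the curvature matrix must have simple spectrum somewhere. We prove a first order controllability result along geodesics of any length, with an explicit cost that is affordable even for analytic perturbations. It moves the end point freely and moves the linearized map in one positive definite direction. This needs no hypothesis on the curvature, and it suffices by a monotonicity argument in the spirit of Krein's theory and of Wegner's estimate \cite{W}.

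The general scheme of discretizing, and of treating recurrent orbits separately, comes from \cite{Y1,KH,CG1}. The use of products of distances as perturbations is taken from \cite{KH}. We avoid the usual induction on the period, which loses a power of $T$, by showing that a chain of nested approximate periods has length bounded in terms of $n$. This is a quantitative form of an idea of Shub and Sullivan \cite{SS} and of Chow, Mallet-Paret and Yorke \cite{CMY}. Theorem \ref{T2} also uses Yomdin's reparametrizations and, as in \cite{AM}, B\'ezout's theorem.

Section 2 introduces the random metrics and proves the controllability result. Theorem \ref{T1}, Theorem \ref{T2} and Corollary \ref{Weyl} are proved in Sections 3, 4 and 5.

\section{Preliminaries on control along long geodesics}

Set $m=n-1$ and $\J=\left(\begin{smallmatrix}0&I_m\\-I_m&0\end{smallmatrix}\right)$. Let $\Sp(m)$ be the group of real matrices $P$ with $P^*\J P=\J$. A star denotes the conjugate transpose.

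\subsection{Random conformal factors}
By the theorems of Whitney, Morrey and Grauert, we may regard $M$ as an analytic submanifold of a torus $\T^d=(\R/2\pi\Z)^d$. The functions $e_\xi(x)=\cos(\xi\cdot x)+\sin(\xi\cdot x)$, $\xi\in\Z^d$, form an orthonormal basis for the normalized Haar measure. Let $\P$ be the product of the uniform probability measures on $[-1,1]^{\Z^d}$. Given $g$, put
$$
f_a=\sum_\xi a_\xi w_\xi\, e_\xi|_M,\qquad g_a=e^{2f_a}g,\qquad a\in[-1,1]^{\Z^d}.
$$
In the \emph{finite}, \emph{smooth} and \emph{analytic} cases, the weights $w_\xi$ are respectively
$$
(1+|\xi|)^{-d-\nu-1},\qquad (1+|\xi|)^{-\kappa(|\xi|)},\qquad (1+|\xi|)^{-d-5}e^{-|\xi|}.
$$
Here $\kappa\ge d+5$ is nondecreasing and tends to infinity so slowly that
\begin{equation}\label{slow}
\kappa(e^{T^2})^{4m+2}=o\bigl(\min\{T,\psi(T/2)\}\bigr).
\end{equation}
The law of $f_a$ is the measure announced in the introduction. The metrics $g_a$ form a compact family in the $C^4$ topology. In the analytic case they extend holomorphically, with uniform bounds, to a fixed complex neighborhood of $M$.

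From now on $T$ is a large integer. Constants $C$, and those implicit in $O(\cdot)$, depend only on $M$, $g$ and the weights. The letter $L$ stands for a quantity $e^{CT}$. Both $C$ and $L$ may change from line to line.

\subsection{Returns and the End-Point mapping}
We let the geodesic flow of $g_a$ act on the unit cotangent bundle. Given a nonzero covector, choose analytic coordinates $(s,q)\in\R\times\R^m$, centered at its base point, in which it equals $ds$. Let $(p_0,p)$ be the dual coordinates. Near the ray through this covector, the unit cotangent bundle is a graph $p_0=-h_a(s,q,p)$ with $\partial_p^2h_a$ positive definite. The orbits, parametrized by $s$, solve
\begin{equation}\label{ham}
z'=\J\nabla h_a(s,z),\qquad z=(q,p),
\end{equation}
and arc length is $dt=\theta\,ds$ with $\theta=\theta_a(s,z)>0$. We identify a small $z\in\R^{2m}$ with the corresponding unit covector over $\{s=0\}$.

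By compactness there are finitely many such charts, indexed by $\alpha$, balls $U_\alpha=\{|z|<3r_\alpha\}$ and $U'_\alpha=\{|z|\le r_\alpha\}$, and a small $c>0$, such that for all $a$:
\begin{itemize}
\item the solutions of (\ref{ham}) starting in $U_\alpha$ exist for $|s|\le2c$ and stay in a fixed compact part of the region just described;
\item every orbit segment of length $2$ meets some $U'_\alpha$.
\end{itemize}
In particular, two passages of an orbit through the same $U_\alpha$ are separated by a time at least $t_*>0$.

Suppose that an orbit goes in time $\tau>0$ from $z\in U'_\alpha$ to $z'\in U_\beta$, with $|z'|\le 2r_\beta$. By Gronwall's lemma and the implicit function theorem, the Poincar\'e map $F$, its inverse and the transit time are defined on balls of radius $e^{-C(1+\tau)}$ and have $C^3$ norms at most $e^{C(1+\tau)}$. The same is true if a bounded number of the coordinates $a_\xi$ are included among the variables. The map $F$ is symplectic.

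A \emph{return} $R=(z,\tau)$ is such a passage with $\beta=\alpha$ and $|z'-z|\le r_\alpha$. It has \emph{length} $\tau\ge t_*$, \emph{error} $\err R=|F(z)-z|$ and \emph{linear part} $P=DF(z)\in\Sp(m)$. It is \emph{$\delta$-simple} if no passage through $U_\alpha$ at a time in $(0,\tau)$ lies at distance less than $\delta$ from $z$.

The End-Point mapping of a return sends a conformal factor to the pair $(F(z),P)$, with $z$ fixed. For $u\in C^3(M)$, write $(\partial_uF,\partial_uP)$ for its derivative at $\varepsilon=0$ along $e^{2\varepsilon u}g_a$. The variational equations are linear in $u$ and involve only the $2$-jet of $u$ along the geodesic. For $\tau\le T$ they give
\begin{equation}\label{bound}
|\partial_uF|+\|\partial_uP\|\le L\|u\|_{C^2}.
\end{equation}
The matrix $P^*\J\,\partial_uP$ is symmetric, because $P$ stays in $\Sp(m)$.

\subsection{First order controllability with estimates}
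The following is the form of Franks' lemma that we need. Let $\mathbf e_1,\dots,\mathbf e_{2m}$ be the canonical basis of $\R^{2m}$.

\begin{proposition}\label{franks}
Let $0<\delta\le e^{-T}$. For every $a$ and every $\delta$-simple return of $g_a$ of length at most $T$, there are real trigonometric polynomials $u_0,\dots,u_{2m}$ on $\T^d$, with frequencies $|\xi|\le D$ and sup norms at most $B$, such that
\begin{equation}\label{control}
\partial_{u_i}F=\mathbf e_i\quad(1\le i\le 2m),\qquad \partial_{u_0}F=0,\qquad P^*\J\,\partial_{u_0}P\ge I.
\end{equation}
One can take $D=B=\delta^{-C}$. In the analytic case one can take instead $D=\log B=|\log\delta|^C$.
\end{proposition}

\begin{proof}
Let $\gamma:[0,\tau]\to M$ be the geodesic. Its \emph{initial arc} is a graph $q=q_0(s)$, $0\le s\le c$, and $q_0$ extends to $|s|\le 2c$. Set $y=q-q_0(s)$.

\smallskip
\emph{Step 1: choice of a window.} (See \cite{DK} for a similar selection.) We claim that there are $r=c_3/T$, $\rho=\delta^C\le r$ and a closed interval $\mathcal I\subset(0,c)$ of length $r$ with the following property. After its initial arc, $\gamma$ meets
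$$
W=\{s\in \mathcal I,\ |y|\le r\}
$$
only along at most $CT$ geodesic graphs $q=q_j(s)$, $j\ge1$, which are defined for $|s|\le2c$ and satisfy
\begin{equation}\label{sep}
|q_j(s)-q_0(s)|\ge\rho\qquad\forall s\in \mathcal I.
\end{equation}

Fix small constants $c\gg c_1\gg c_2\gg c_3$ and cut $\gamma$ into at most $CT$ arcs of length at most $c_2$. Consider an arc with a point in the tube $\{0<s\le c,\ |y|\le r\}$. If $|dy/dt|\ge c_1$ at this point, then $dy/dt$ varies by less than $c_1/2$ along the arc. The arc then meets the tube only over an interval of values of $s$ of length $O(r)$, and we discard this interval.

Otherwise the arc is nearly parallel to the initial arc. After possibly reversing its orientation, it lies on the graph $q_j$ of a solution of (\ref{ham}) issued from a point $z_j\in U_\alpha$. If no reversal is needed, either we are on the initial arc, or $z_j$ is a passage at a time in $(0,\tau)$ and $|z_j-z|\ge\delta$. If a reversal is needed, let $x$ and $x_j$ be the covectors represented by $z$ and $z_j$. Then $x_j=-\varphi^{t}x$ for some $|t|\le T+1$, so $\varphi^{t/2}x_j=-\varphi^{t/2}x$. Opposite unit covectors are a definite distance apart, hence $|z_j-z|\ge 1/L$. In both cases $d_j:=|z_j-z|\ge\delta^C$.

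On $[0,c]$, the difference $y_j=q_j-q_0$ satisfies $|y_j|+|y_j'|\ge d_j/C$ and $|y_j''|\le Cd_j$, with constants that do not deteriorate as $c$ decreases. If $|y_j|\le rd_j$ at some point, then $|y_j'|\ge d_j/(2C)$ there. As $c$ is small, $y_j'$ varies by less than half of this amount on $[0,c]$. So $\{|y_j|\le rd_j\}$ lies in an interval of length $O(r)$, which we discard.

We have discarded $O(T)$ intervals of length $O(r)$, with constants independent of $c_3$. If $c_3$ is small, an interval $\mathcal I$ of length $r$ remains. This proves the claim.

\smallskip
\emph{Step 2: exact controls.} Take nonnegative cutoff functions of Gevrey class $2$. The first, $\chi(s)$, is a rescaling of a fixed function, is supported in $\mathcal I$ and equals $1$ on the middle half of $\mathcal I$. The second, $\chi_1$, is supported in the open unit ball of $\R^m$, with $\chi_1(0)=1$. To prove the first and the second estimate of the proposition we put, respectively,
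$$
Q=\chi(s)\chi_1(y/\rho)\qquad\mbox{and}\qquad Q=\chi(s)\chi_1(y/r)\prod_{j\ge1}|q-q_j(s)|^4 .
$$
In both cases $Q$ is supported in $W$, and its $2$-jet vanishes along $\gamma$ after the initial arc.

Let $Z(s)\in\Sp(m)$ be the fundamental matrix of the linearization of (\ref{ham}) along the initial arc, with $Z(0)=I$. Let $Y(s)$ consist of its first $m$ rows. Replacing $g_a$ by $e^{2\varepsilon u}g_a$ changes $h_a$ by $-\varepsilon\theta u$ to first order. Suppose that $u$ is a multiple of $Q$ that vanishes on the initial arc. Variation of constants and the identity $Z^{-1}\J=\J Z^*$ give
$$
\partial_uF=-P\J\int_{\mathcal I}\theta\,Y^*\partial_qu\,ds .
$$
If $\partial_qu$ also vanishes on the initial arc, they give
$$
P^*\J\,\partial_uP=\int_{\mathcal I}\theta\,Y^*(\partial_q^2u)Y\,ds .
$$
Consider the controllability Gramian
$$
G=\int_{\mathcal I}\theta\,Q(s,q_0(s))\,Y^*Y\,ds .
$$
For a unit vector $v$ we have $|Yv|+|Y'v|\ge1/C$, because $\partial_p^2h_a$ is invertible, and $|Y''v|\le C$. Hence the integral of $|Yv|^2$ over the middle half of $\mathcal I$ is at least $r^3/C$. By (\ref{sep}), $G\ge\mu I$, with $\mu=r^3/C$ for the first choice of $Q$ and $\mu=\rho^{CT}$ for the second. Set
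$$
\tilde u_0=\mu^{-1}Q|y|^2,\qquad \tilde u_i=Q\,\langle Y(s)v_i,y\rangle,\quad v_i=-(P\J G)^{-1}\mathbf e_i .
$$
These functions satisfy (\ref{control}), with $2I$ in place of $I$.

\smallskip
\emph{Step 3: approximation.} Extend the $\tilde u_i$ to $\T^d$ using an analytic tubular retraction onto $M$ and a fixed Gevrey cutoff. Their $C^3$ norms are at most $B_0$, where $B_0=\delta^{-C}$ for the first choice of $Q$ and $B_0=\delta^{-CT}$ for the second. We take $B_0$ much larger than $\|P\|$ and than the constant $L$ in (\ref{bound}).

For the first choice, Fej\'er means of degree $B_0^C$ approximate $\tilde u_i$ within $B_0^{-5}$ in the $C^2$ norm. For the second, $q_j$ and $Y$ have uniformly bounded holomorphic extensions to a fixed neighborhood of $[0,c]$. So the derivatives of order $k$ of $\tilde u_i$ are bounded by $B_0(CT)^k(k!)^2$, and the Fourier coefficients by $CB_0\exp(-(|\xi|/CT)^{1/2})$. Truncation at degree $|\log\delta|^C$ then gives the same accuracy.

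Call the approximants $u_i'$. By (\ref{bound}), the matrix with columns $\partial_{u_i'}F$, $i\ge1$, is $I+O(B_0^{-4})$. Thus bounded linear combinations $u_1,\dots,u_{2m}$ of these $u_i'$ satisfy $\partial_{u_i}F=\mathbf e_i$. Subtracting from $u_0'$ a combination of them with coefficients $O(B_0^{-4})$, we get $u_0$ with $\partial_{u_0}F=0$. Since $\|u_0-\tilde u_0\|_{C^2}=O(B_0^{-3})$, we still have $P^*\J\,\partial_{u_0}P\ge I$.
\end{proof}

We use the second choice of $(D,B)$ in the analytic case and the first one otherwise. Define the \emph{cost}
$$
\Lambda(\delta)=\delta^{-1}DB\max_{|\xi|\le D}w_\xi^{-1}.
$$
In the finite, smooth and analytic cases, $\log\Lambda(\delta)$ is respectively at most
\begin{equation}\label{cost}
C|\log\delta|,\qquad C\kappa(\delta^{-C})|\log\delta|,\qquad|\log\delta|^C .
\end{equation}

\section{Proof of Theorem \ref{T1}}

\subsection{Simple returns}
Denote by $\sigma(A)$ the smallest singular value of a complex matrix $A$. The next lemma shows that one definite direction is enough to move the spectrum away from a point of the unit circle, whatever the multiplicities.

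\begin{lemma}\label{wegner}
Let $\Lambda\ge2$, let $K\subset\R^k$ be a cube of side $\rho$, and let $\bar a\in K$. Let $E:K\to\R^{2m}$ and $P:K\to\Sp(m)$ have $C^2$ norms at most $\Lambda$. Suppose that vectors $b_0,\dots,b_{2m}$ of norm at most $\Lambda$ satisfy, at $\bar a$,
\begin{equation}\label{dirs}
DE\,b_i=\mathbf e_i\quad(i\ge1),\qquad DE\,b_0=0,\qquad S:=P^*\J\,(DP\,b_0)\ge I .
\end{equation}
There is $C=C(m,k)$ such that, if $\rho\le\Lambda^{-C}$, then for $|\zeta|=1$ and $\eta>0$ the set
$$
X=\{a\in K\mid |E(a)|\le\eta,\ \sigma(P(a)-\zeta I)\le\eta\}
$$
has Lebesgue measure at most $(C\Lambda\eta/\rho)^{2m+1}$.
\end{lemma}

\begin{proof}
The $b_i$ are linearly independent. Slice $K$ by affine subspaces parallel to their span. Let $a,a'\in X$ lie in one slice, and write $a'-a=tb_0+\sum_{i\ge1} x_ib_i$. Then
$$
E(a')-E(a)=x+O\bigl(\Lambda^2\rho(|t|+|x|)\bigr),\qquad\mbox{so}\qquad |x|\le4\eta+C\Lambda^2\rho|t| .
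$$
If $|t|<\eta/\rho$, it follows that $|a'-a|\le C\Lambda\eta/\rho$. If $|t|\ge\eta/\rho$, then $|x|\le C\Lambda^2\rho|t|$, and therefore
$$
P(a)^*\J P(a')-\J=P(a)^*\J\bigl(P(a')-P(a)\bigr)=t\bigl(S+O(\Lambda^5\rho)\bigr).
$$
Choose unit vectors $v,v'\in\C^{2m}$ with $|P(a)v-\zeta v|\le\eta$ and $|P(a')v'-\zeta v'|\le\eta$. Multiply the last identity by $v^*$ on the left and by $v'$ on the right. Since $|\zeta|=1$, the left-hand side becomes $O(\Lambda\eta)$. Hence $|v^*Sv'|\le C\Lambda^5\rho<1/(2m)$.

Suppose that a slice contained $2m+1$ points of $X$ with $|t|\ge\eta/\rho$ for each pair. The Gram matrix of the associated vectors with respect to $S$ would be strictly diagonally dominant, hence invertible. This is impossible in $\C^{2m}$. So each slice of $X$ is covered by $2m$ balls of radius $C\Lambda\eta/\rho$, and Fubini's theorem concludes the proof.
\end{proof}

\begin{proposition}\label{simple}
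There is $C_1$ such that, for $0<\delta\le e^{-T}$ and $\eta>0$, the following holds outside a set of parameters of probability at most $\Lambda(\delta)^{C_1}\eta$. Every $\delta$-simple return of $g_a$ of length at most $T$ and error at most $\eta$ satisfies $\sigma(P-\zeta I)>\eta$ for all roots of unity $\zeta$ of order at most $T^2$.
\end{proposition}

\begin{proof}
Write $\Lambda=\Lambda(\delta)$ and note that $L\le\Lambda^C$. We may assume that $\eta$ is smaller than any fixed power of $1/\Lambda$, since otherwise the bound is trivial.

Suppose that the conclusion fails for $a$, a return $(z,\tau)$ and a root of unity $\zeta$. Put $E=F(z)-z$. Expanding the functions of Proposition \ref{franks} in the basis $w_\xi e_\xi$ gives vectors $b_i$ that satisfy (\ref{dirs}), have norm at most $\Lambda^C$, and involve at most $\Lambda^C$ coordinates $a_\xi$.

We first reduce the number of coordinates to $k=2m+4m^2$. Among the vectors $\partial(E,P)/\partial a_\xi\in\R^k$, $|\xi|\le D$, choose a basis of their span with maximal volume. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. So we may replace the $b_i$ by vectors of norm at most $\Lambda^C$ supported on a set $\Xi\subset\{|\xi|\le D\}$ of $k$ elements.

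Now sort these data into classes. A class is given by $\alpha$, $\zeta$, $\Xi$, a closed interval of length $t_*/4$ containing $\tau$, and a closed cube of side $\eta$ containing $z$. At most $\Lambda^C\eta^{-2m}$ classes are needed. For a given class, let $X_0$ be the set of all $a$ that have a return in this class with error at most $\eta$, with $\sigma(P-\zeta I)\le\eta$, and with vectors $b_i\in\R^\Xi$ as above. These conditions are closed, so $X_0$ is compact. It suffices to prove that $\P(X_0)\le\Lambda^C\eta^{2m+1}$.

Freeze the coordinates outside $\Xi$, and divide $[-1,1]^\Xi$ into cubes of side comparable to $\Lambda^{-C'}$, with $C'$ a large constant. Let $K$ be one of them that contains a point $\bar a\in X_0$, with return $(\bar z,\bar\tau)$. The Poincar\'e map $F(a,z)$ of this return is defined for all $a\in K$ and all $z$ in the cube of the class. Since passages are $t_*$ apart, every return of the class with $a\in K$ is given by this same map. Thus every $a\in K\cap X_0$ satisfies
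$$
|F(a,\bar z)-\bar z|\le L\eta,\qquad\sigma\bigl(D_zF(a,\bar z)-\zeta I\bigr)\le L\eta .
$$
By Lemma \ref{wegner}, applied with a fixed power of $\Lambda$, the set $K\cap X_0$ has measure at most $\Lambda^C\eta^{2m+1}$. We sum over the cubes $K$ and integrate over the frozen coordinates.
\end{proof}

\subsection{Reduction to simple returns}
This subsection is deterministic. All returns are based at one point $z$ and have length at most $T$. Let $\delta_0=e^{-C_0T}$, where $C_0$ is large compared with the other constants of this subsection.

Let $S$ be a return of length $\tau$, map $F$, linear part $A$ and error $\epsilon\le\delta_0$. The map $F$ is $e^{C\tau}$-Lipschitz. By induction, $|F^{i+1}(z)-F^i(z)|\le e^{C\tau i}\epsilon$ as long as $i\tau\le T+1$. For $k\tau\le T+1$, the map $F^k$ therefore defines a return $S^k$, of length $k\tau+O(L\epsilon)$. By the chain rule,
\begin{equation}\label{power}
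DF^k=A^k+O(L\epsilon)\qquad\mbox{at all points within } L\epsilon \mbox{ of } z .
\end{equation}
We call $S$ a \emph{root} of $S^k$. Two returns whose lengths differ by less than $t_*$ coincide. Hence $(S^k)^l=S^{kl}$, and a root of a root is a root.

\begin{lemma}\label{euclid}
If $\delta\le\delta_0$, any two returns of error at most $\delta^2$ have a common root of error at most $\delta$.
\end{lemma}

\begin{proof}
We run Euclid's algorithm. Suppose that two returns have lengths $\tau<\tau'$, maps $F,F'$ and errors at most $\epsilon\le\delta_0$. Then $\tau'-\tau\ge t_*$, and $F^{-1}(F'(z))$ defines a return of length $\tau'-\tau+O(L\epsilon)$ and error at most $e^{C\tau}\epsilon$. Replace the longer return by this one. The sum of the two lengths drops by at least $\tau/2$, while the larger error is multiplied by at most $e^{C\tau}$.

So all errors stay below $e^{4CT}\delta^2\le\delta$, and after $O(T)$ steps we reach two copies of one return $S$. Retracing the steps, we see that the two original lengths are within $L\delta$ of positive multiples of the length of $S$. Both returns are therefore powers of $S$.
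\end{proof}

\begin{lemma}\label{chain}
Let $j_*=4m+2$, and let $0<\delta_{j+1}\le\delta_j^2$ for $0\le j<j_*$. Every return $R$ of error at most $\delta_{j_*}$ has a root which, for some $j<j_*$, is $\delta_j^2$-simple and has error at most $\delta_{j+1}$.
\end{lemma}

\begin{proof}
Put $R_{j_*+1}=R$. For $j=j_*,\dots,0$, let $R_j$ be the shortest root of $R_{j+1}$ with error at most $\delta_j$. Suppose that $R_j=R_{j+1}$ for some $j<j_*$. Then $\err R_j\le\delta_{j+1}$. Moreover $R_j$ is $\delta_j^2$-simple, since otherwise Lemma \ref{euclid} would give a shorter root of error at most $\delta_j$. In this case we are done.

Assume then that $R_j\ne R_{j+1}$ for all $j<j_*$. By minimality of $R_{j+1}$ we have $\err R_j>\delta_{j+1}$, and so
\begin{equation}\label{drop}
\err R_{j+2}\le\delta_0\err R_j\qquad(0\le j\le j_*-2).
\end{equation}
Let $F$ and $A$ be the map and the linear part of $R_0$. Write $R_j=R_0^{k_j}$, so that $k_j$ divides $k_{j+1}$ and $k_j\le CT$. Fix $j\in\{0,2,\dots,4m\}$, and set $k=k_j$, $k'=k_{j+2}$ and $v=F^k(z)-z\neq0$. By (\ref{power}),
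$$
F^{k'}(z)-z=\sum_{i=0}^{k'/k-1}\bigl(F^{ik}(z+v)-F^{ik}(z)\bigr)=\Phi(A)v+O(L\delta_0|v|),
$$
where $\Phi(X)=(X^{k'}-1)/(X^k-1)$. With (\ref{drop}), this gives $|\Phi(A)v|\le L\delta_0|v|$. As $\|\Phi(A)\|\le L$, we get $|\det\Phi(A)|\le L\delta_0$.

Hence $A$ has an eigenvalue $\lambda$ with $|\Phi(\lambda)|\le L\delta_0^{1/2m}$. Since $|\lambda|^k\le L$, also $|\lambda^{k'}-1|\le L\delta_0^{1/2m}$. So $\lambda$ is within $L\delta_0^{1/2m}$ of a $k'$-th root of unity $\zeta_j$, and $|\Phi(\zeta_j)|<1$. But $\Phi=k'/k$ at the $k$-th roots of unity. Therefore
$$
\zeta_j^{k_{j+2}}=1,\qquad\zeta_j^{k_j}\ne1 .
$$
It follows that $\zeta_0,\zeta_2,\dots,\zeta_{4m}$ are distinct. Their orders are at most $CT$, so they are at least $(CT)^{-2}$ apart. Thus the $2m\times2m$ matrix $A$ has $2m+1$ distinct eigenvalues, a contradiction.
\end{proof}

\subsection{Conclusion}
We can now prove a quantitative bumpy metric theorem, which covers nearly closed orbits as well as closed ones.

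\begin{proposition}\label{bumpy}
Let $\varepsilon(T)$ be $e^{-CT}$, $e^{-T\psi(T/2)}$ or $\exp(-T^C)$ in the finite, smooth or analytic case, with $C$ large. For almost every $a$ and all sufficiently large $T$, every return of $g_a$ of length at most $T$ and error at most $\varepsilon(T)$ satisfies $\sigma(P-I)\ge\varepsilon(T)$.
\end{proposition}

\begin{proof}
Starting from $\delta_0=e^{-C_0T}$, define
$$
\eta_j=\Lambda(\delta_j^2)^{-C_1-1},\qquad\delta_{j+1}=\eta_j^2\qquad(0\le j<j_*).
$$
Note that $\eta_j\le\delta_j^2$. Since $j_*$ does not depend on $T$, (\ref{cost}) gives $\delta_{j_*}\ge\varepsilon(T)$ for large $T$. In the smooth case this uses (\ref{slow}): by induction on $j$,
$$
|\log\delta_j|\le C_0T\bigl(C\kappa(e^{T^2})\bigr)^j=o(T^2).
$$

Apply Proposition \ref{simple} to each pair $(\delta_j^2,\eta_j)$. The exceptional sets have total probability at most $j_*e^{-T}$. By the Borel--Cantelli lemma, almost every $a$ avoids them for all large $T$.

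For such $a$ and $T$, let $R$ be a return of length at most $T$ and error at most $\delta_{j_*}$. Write $R=S^k$ with $S$ and $j$ as in Lemma \ref{chain}, and let $A$ be the linear part of $S$. We have $k\le T^2$, so $\|(A-\zeta I)^{-1}\|\le1/\eta_j$ whenever $\zeta^k=1$. The identity
$$
(A^k-I)^{-1}=\frac1k\sum_{\zeta^k=1}\zeta\,(A-\zeta I)^{-1}
$$
gives $\sigma(A^k-I)\ge\eta_j$. By (\ref{power}), the linear part of $R$ is $P=A^k+O(L\eta_j^2)$. Hence $\sigma(P-I)\ge\eta_j/2\ge\delta_{j_*}$.
\end{proof}

Let us deduce Theorem \ref{T1}. Take $a$ and $T$ as in Proposition \ref{bumpy}, and write $\varepsilon=\varepsilon(T)$. A closed geodesic of length at most $T$ gives a return of error zero, so
\begin{equation}\label{det}
|\det(I-P_\gamma)|\ge\varepsilon^{2m}.
\end{equation}

Sort the returns of length at most $T$ and error at most $\varepsilon$ according to $\alpha$, an interval of length $t_*/4$ containing $\tau$, and a cube of side $\varepsilon/L$ containing $z$. There are at most $L\varepsilon^{-2m}$ classes. The returns of one class are given by a single map $F$. On the cube, $DF$ varies by at most $\varepsilon/2$, so
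$$
\bigl|(F(z)-z)-(F(z')-z')\bigr|\ge\tfrac\varepsilon2|z-z'| .
$$
Each class thus contains at most one return of error zero, and $N_{g_a}(T)\le L\varepsilon^{-2m}$.

The same inequality shows that, for $r\le\varepsilon$, the base points of the returns of error at most $r$ form a set of measure at most $L\varepsilon^{-4m}r^{2m}$. Suppose that $\dist(\varphi^tx,x)\le r$, with $1\le t\le T-1$ and $Cr\le\varepsilon$. Within time $2$, the orbit of $x$ reaches the base point of a return of length at most $T$ and error at most $Cr$. So these vectors $x$ form a set of Liouville measure at most $L\varepsilon^{-4m}r^{2m}$. This last bound is trivial when $Cr>\varepsilon$.

This proves (i), (ii) and (iii) for large $T$, in the finite and smooth cases. Enlarging $C$, depending on $a$, covers all real $T\ge1$. \qed

\section{Proof of Theorem \ref{T2}}

By (\ref{det}) in the analytic case, almost every analytic metric satisfies, for some $C$ and all large $T$,
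\begin{equation}\label{poly}
|\det(I-P_\gamma)|\ge\exp(-T^C)\quad\mbox{for every closed geodesic $\gamma$ of length at most } T .
\end{equation}
Such a metric is bumpy. We show that it has the other properties as well. Let
$$
B_T(x,r)=\{x'\mid\dist(\varphi^ix,\varphi^ix')\le r\mbox{ for } i=0,\dots,T\}.
$$

We use Yomdin's reparametrization theorem (\cite{Y2,G}; for this form see the proof of \cite[Theorem 2.2]{Bz}). \emph{Let $\phi$ be a $C^\infty$ map of a closed Riemannian manifold of dimension $k$, and let $\beta>0$. There are $r_0,C>0$ such that, for every $T$, each dynamical ball $B_T(x,r_0)$ of $\phi$ is covered by the images of at most $Ce^{\beta T}$ maps $\Gamma$, defined on $[0,1]^k$, with $\|D(\phi^i\circ\Gamma)\|\le1$ for $0\le i\le T$.}

\begin{proposition}\label{local}
Let $g$ be an analytic metric satisfying (\ref{poly}), and let $\beta>0$. There is $r_0>0$ such that, for large $T$, every ball $B_T(x,r_0)$ meets at most $e^{2\beta T}$ closed orbits of period at most $T$.
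\end{proposition}

\begin{proof}
Apply Yomdin's theorem to $\varphi^1$, and put $r=\exp(-T^{2/3})$. Subdividing the cube $[0,1]^{2n-1}$, we cover $B_T(x,r_0)$ by $e^{\beta T+o(T)}$ sets, in each of which any two orbits stay $r$-close during the time interval $[0,T+2]$. Divide $[0,T]$ into intervals of length at most $r$. It suffices to show that only $e^{o(T)}$ closed orbits meet a given set and have least period in a given interval.

Fix one of these orbits, of period $\tau$, with its origin in the set. Choose times $t_0<t_1<\dots<t_K=t_0+\tau$ at which it passes through points $z_i\in U'_{\alpha_i}$, with
$$
t_0\in[0,2],\qquad z_K=z_0,\qquad t_{i+1}-t_i\le2\sqrt T,\qquad K\le2\sqrt T .
$$
Let $F_i$ be the Poincar\'e map from the $i$-th passage to the next. By Gronwall's lemma for the complexified flow, $F_i$ is holomorphic and uniformly bounded on the complex ball of radius $r_1=e^{-C\sqrt T}$ about $z_i$.

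Each of the orbits we are counting crosses these sections at points $y_i$ with $|y_i-z_i|\le Cr\ll r_1$. Its period is within $r$ of $\tau$, so $y_K=y_0$. It thus gives a zero of the map
$$
\Psi(y_0,\dots,y_{K-1})=\bigl(F_i(y_i)-y_{i+1}\bigr)_{i\in\Z/K\Z},
$$
and distinct orbits give distinct zeros. At such a zero $y$, eliminating all variables but the first reduces the inversion of $D\Psi(y)$ to that of $I-P_\gamma$. The products of consecutive matrices $DF_i$ have norm at most $L$. By (\ref{poly}), there is therefore $H=\exp(T^C)$ which bounds $\|D\Psi(y)^{-1}\|$, the second derivatives of $\Psi$ on the product of the balls of radius $r_1/4$, and $1/r_1$. So $\Psi$ is injective on the ball of radius $3H^{-3}$ about $y$, and the balls of radius $H^{-3}$ about our zeros are disjoint.

Replace each $F_i$ by its Taylor polynomial of degree $D$ at $z_i$. On the balls of radius $r_1/4$, this changes $\Psi$ by at most $L2^{-D}$ in the $C^1$ norm. For $D=T^{C'}$ with $C'$ a large integer, this is less than $H^{-5}$. By the contraction principle, the resulting polynomial map has a nondegenerate zero in each of the disjoint balls. It has $2mK$ components of degree at most $D$ in $2mK$ variables. By B\'ezout's theorem, the number of balls is at most
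$$
D^{2mK}\le\exp(C\sqrt T\log T). \qedhere
$$
\end{proof}

Write $h=h_{\rm top}(g)$. For large $T$, the phase space is covered by $e^{(h+\beta)T}$ balls $B_T(x,r_0)$. Hence $N_g(T)\le e^{(h+3\beta)T}$. As $\beta$ is arbitrary, the first assertion follows.

Now let $n=2$. If $h=0$, the limit formula follows from the existence of one closed geodesic. If $h>0$, Lima and Sarig \cite{LS} proved that for any $C^\infty$ metric on a closed surface there is $c>0$ with $N_g(T)\ge c\,e^{hT}/T$ for all large $T$. This gives the limit formula.

For the last assertion we argue as in \cite[Lemma 2.3]{Bu}. Let $\mu$ be a weak limit of the measures $\mu_T$. Choose a finite partition $\mathcal P$ of diameter less than $r_0$ whose boundaries are $\mu$-null, and set $\mathcal P^k=\bigvee_{i=0}^{k-1}\varphi^{-i}\mathcal P$. For $k=\lceil T\rceil+1$, Proposition \ref{local} shows that each atom of $\mathcal P^k$ has $\mu_T$-measure at most $e^{2\beta k}/N_g(T)$. Since $\mu_T$ is invariant, for $l\le k$ we have
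$$
\frac1lH_{\mu_T}(\mathcal P^l)\ge\frac1kH_{\mu_T}(\mathcal P^k)\ge\frac1k\log N_g(T)-2\beta .
$$
Let $T\to\infty$ along the subsequence, and then let $l\to\infty$. The entropy of $\mu$ is at least $h-2\beta$ for every $\beta>0$, so it equals $h$. \qed

\section{Proof of Corollary \ref{Weyl}}

We use the following result \cite[Theorem 2]{CG2}. \emph{Let $g$ be smooth. Let $T(r)$ be a positive, differentiable, decreasing function such that $T(r)/\log(1/r)$ is nondecreasing on $(0,1)$. Let $X_r$ be the $r$-neighborhood of the set of unit covectors $x$ such that $\varphi^t(B(x,r))$ meets $B(x,r)$ for some $1\le|t|\le T(r)$. If $T(r)\vol(X_r)$ stays bounded as $r\to0$, then the remainder in Weyl's law is $O(\lambda^{n-1}/T(1/\lambda))$.}

Apply the smooth case of Theorem \ref{T1} with $\psi(T)=1+\sqrt{\log T}$. Take $T(r)=\ell/\log\ell$, where $\ell=e+\log(1/r)$. Every $x\in X_r$ satisfies $\dist(\varphi^tx,x)\le e^{CT(r)}r$ for some $t\in[1,T(r)]$. Since $T(r)\psi(T(r))=o(\log(1/r))$, part (iii) gives $\vol(X_r)\le r^{2n-2-o(1)}$. So $T(r)\vol(X_r)\to0$, and the corollary follows. \qed

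\begin{thebibliography}{99}

\bibitem{An} D. V. Anosov, \emph{On generic properties of closed geodesics}, Izv. Akad. Nauk SSSR Ser. Mat. 46 (1982).

\bibitem{AM} M. Artin and B. Mazur, \emph{On periodic points}, Ann. of Math. 81 (1965).

\bibitem{Bu} D. Burguet, \emph{Periodic expansiveness of smooth surface diffeomorphisms and applications}, J. Eur. Math. Soc. 22 (2020).

\bibitem{Bz} J. Buzzi, \emph{Intrinsic ergodicity of smooth interval maps}, Israel J. Math. 100 (1997).

\bibitem{CG1} Y. Canzani and J. Galkowski, \emph{Logarithmic improvements in the Weyl law and exponential bounds on the number of closed geodesics are predominant}, arXiv:2204.11921.

\bibitem{CG2} Y. Canzani and J. Galkowski, \emph{Weyl remainders: an application of geodesic beams}, Invent. Math. 232 (2023).

\bibitem{CMY} S.-N. Chow, J. Mallet-Paret and J. A. Yorke, \emph{A periodic orbit index which is a bifurcation invariant}, in Geometric Dynamics, Lecture Notes in Math. 1007, Springer, 1983.

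\bibitem{C} G. Contreras, \emph{Geodesic flows with positive topological entropy, twist maps and hyperbolicity}, Ann. of Math. 172 (2010).

\bibitem{CP} G. Contreras and G. P. Paternain, \emph{Genericity of geodesic flows with positive topological entropy on $S^2$}, J. Differential Geom. 61 (2002).

\bibitem{DK} K. Drach and V. Kaloshin, \emph{Prevalence of sparsity for negatively curved metrics}, arXiv:2610.12351.

\bibitem{G} M. Gromov, \emph{Entropy, homology and semialgebraic geometry}, Ast\'erisque 145--146 (1987).

\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, \emph{Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc. 27 (1992).

\bibitem{K} V. Kaloshin, \emph{Generic diffeomorphisms with superexponential growth of number of periodic orbits}, Comm. Math. Phys. 211 (2000).

\bibitem{KH} V. Kaloshin and B. R. Hunt, \emph{Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I}, Ann. of Math. 165 (2007).

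\bibitem{L} A. Lazrag, \emph{A geometric control proof of linear Franks' lemma for geodesic flows}, arXiv:1401.8159.

\bibitem{LS} Y. Lima and O. Sarig, \emph{Symbolic dynamics for three-dimensional flows with positive topological entropy}, J. Eur. Math. Soc. 21 (2019).

\bibitem{RR} L. Rifford and R. Ruggiero, \emph{Generic properties of closed orbits of Hamiltonian flows from Ma\~n\'e's viewpoint}, Int. Math. Res. Not. (2012).

\bibitem{SS} M. Shub and D. Sullivan, \emph{A remark on the Lefschetz fixed point formula for differentiable maps}, Topology 13 (1974).

\bibitem{W} F. Wegner, \emph{Bounds on the density of states in disordered systems}, Z. Phys. B 44 (1981).

\bibitem{Y1} Y. Yomdin, \emph{A quantitative version of the Kupka--Smale theorem}, Ergodic Theory Dynam. Systems 5 (1985).

\bibitem{Y2} Y. Yomdin, \emph{Volume growth and entropy}, Israel J. Math. 57 (1987).

\bibitem{V} \emph{An Artin--Mazur theorem for vector fields}, preprint, arXiv:2612.43766.

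\end{thebibliography}

\end{document}
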